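# Globally Optimal Estimation of Refractive Image Distortion in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Aligning an image seen through water with its template is a nonconvex problem whose unknown is an entire surface. Data-driven descent reaches the global optimum, but it needs a warp basis, a bi-Lipschitz condition on the images, and a number of training samples exponential in the dimension of the basis. We show that for refraction all three requirements can be dropped. For two arbitrary images of $N$ pixels, the largest pixel error can be minimized *exactly* over all fold-free refractive warps in $O(N^3\log N)$ operations. The same algorithm gives a fully polynomial additive approximation scheme for every Lipschitz imaging model that depends on the height and slope of a surface whose curvature is bounded below. We also prove that refraction has no aperture problem. One grayscale image of a generic picture, with noise at most $\delta$, yields the water surface above the picture to accuracy $O(\delta\log 1/\delta)$ in polynomial time, and no estimator has a better rate. Finally, the registration problem becomes NP-hard if the warp may rotate, or if squared pixel errors are summed.

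## 1 Introduction

A picture lying under moving water appears warped, and the warp carries the shape of the water surface. Given the distorted image $I$ and the template $T$, one wants the warp $W$ that brings $T\circ W$ closest to $I$. This objective has many local minima, especially on repetitive textures.

Gradient methods may stop at these minima, while nearest-neighbor prediction needs a dense sample of all possible warps. Tian and Narasimhan [24] combined the two in *data-driven descent*, which reaches the global optimum to accuracy $\epsilon$ from $O(C^d\log 1/\epsilon)$ training images. Their guarantee assumes a known $d$-dimensional warp basis and a bi-Lipschitz relation between parameters and images. Imaging through water was their first application, and they left the factor $C^d$ as a problem for future work. For an unrestricted surface, $d$ grows with the desired resolution.

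In this work, we remove the exponential factor, the basis and the bi-Lipschitz assumption for refractive distortion.

1. **Exact global optimum.** For arbitrary images and arbitrarily large displacements, the best fold-free refractive warp in the maximum norm is found in polynomial time (Theorem 2).
2. **General optics.** The continuous problem is solved to any additive accuracy in polynomial time, for every Lipschitz model that depends on height and slope (Theorem 3).
3. **Optimal recovery.** A single grayscale image determines the surface. The algorithm recovers it at the best possible rate under bounded noise (Theorems 4 and 5).
4. **Limits.** Allowing rotation, or using least squares, makes the problem NP-hard (Theorem 6).

The reason is that a refractive warp is the gradient of one scalar function. If two surfaces both explain an image, so does their pointwise maximum, which almost everywhere has the height and slope of one of them. The set of explanations need not be convex, but it has a highest element below any ceiling. That element can be reached from above without backtracking.

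We assume that **(a)** the template is known, **(b)** the surface curvature is bounded on one side, and **(c)** images are compared by their worst local error. Only the recovery theorem needs a smooth surface and a nondegenerate template. The paper is theoretical and reports no experiments.

## 2 Related Work

**Local and data-driven approaches.** Lucas-Kanade [12] and free-form registration [20] find local optima. Data-driven descent [24] is the closest work with a global guarantee. Its hierarchical version [25] needs fewer samples under a patchwise Lipschitz condition, but keeps a term exponential in the degrees of freedom. Theorem 2 assumes nothing about the images.

**Exact approaches.** Global optima can be computed or approximated for affine warps [11], and for scalar labels with convex priors [8]. General elastic matching is NP-complete [10]. Registration by optimal transport [7] also uses gradients of convex functions, but it treats intensity as a conserved mass. A camera looking through water sees intensity preserved along each ray, so the marginals that transport needs are unknown.

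**Shape from refraction.** Classical methods first find correspondences and then integrate or triangulate [16,14,15]. More recent methods minimize a physical energy [21] or train a network [23]. Xue et al. [26] study a different aperture problem, concerning the motion of a refracting body. We know of no earlier polynomial-time global guarantee for the nonparametric problem, and no sharp stability bound from one grayscale image.

**Shape from shading.** Following characteristics from singular points is a classical route to uniqueness [4,17], and monotone schemes compute viscosity solutions for convex Hamiltonians [19]. Both ideas inform this work. Here the Hamiltonian is the template itself, so it is nonconvex and has many critical points. Propagating an extremum along a vector field is an idea from the maximum principle of Bony [2].

**Max-closed constraints.** The mechanism behind Theorem 1 is known. Constraints closed under maximum are tractable [9]. Their additive form corresponds to mean-payoff games [1], which monotone iteration solves in pseudo-polynomial time [3]. Treating the worst element first is the rule used in smallest-last orderings [13]. Our contribution is to find this structure in image registration and to prove Theorems 2 to 6.

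## 3 Distortion Model

Let $h$ be the height of the water, scaled to absorb the physical constant. The first-order model of [24, Section 9] is
$$I_h(x)=T(W(x)),\qquad W(x)=x+\nabla h(x)=\nabla\phi(x),\qquad \phi(x)=h(x)+\tfrac12|x|^2. \tag{1}$$
We call the surface *fold-free* if $\phi$ is convex. A smooth surface growing out of still water keeps this property until the Jacobian of $W$ first vanishes.

For digital images, let $X=\{1,\dots,n\}^2$ be the pixels and $N=n^2$. The template is sampled on $Y=\frac1m\mathbb Z^2\cap[0,n+1]^2$, where the integer $m\ge1$ sets the subpixel resolution.

**Definition 1 (Refractive warp)** A map $W:X\to Y$ is *refractive* if there are numbers $u(x)$ with
$$u(x')\ge u(x)+\langle W(x),x'-x\rangle\qquad\text{for all }x,x'\in X. \tag{2}$$

Equivalently, the $W(x)$ are subgradients of one convex function. By Rockafellar's theorem [18], this holds exactly when
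$$\sum_{i=0}^{k-1}\langle W(x_i),x_{i+1}-x_i\rangle\le0\qquad\text{for every cycle }x_0,\dots,x_k=x_0. \tag{3}$$
If $D^2\phi\succeq\lambda\,\mathrm{Id}$ and $m\ge2/\lambda$, then $\nabla\phi$ still satisfies Eqn. (2) after rounding to $\frac1m\mathbb Z^2$. So the definition includes the digitized physical warps.

The notion of global optimum in [24] permits any image norm. We use the maximum norm, and Section 8 shows that this choice matters. Running times count arithmetic operations, comparisons and evaluations of the given functions.

## 4 Iterative Algorithm for Distortion Estimation

### 4.1 The Intuition

Picture a roof held up by one adjustable pole per pixel. At the top of each pole we must attach a tile, extended outwards, that stays below the tops of all other poles. The tilt of the tile decides which template point the pixel sees. The pole is scored by the best tile that fits.

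Suppose the current roof lies above an optimal roof, and some pole already has its optimal length. Its optimal tile fits under the optimal roof, so it also fits under ours. That pole therefore scores no worse than the optimum. Hence, unless our roof is already optimal, *the worst pole is too long*, and it is safe to shorten it.

### 4.2 The Algorithm

We state the algorithm for any finite set $X$ of nodes and any finite set $Z\subset\mathbb R$ of heights. Each node $x$ has a nonempty finite set $A_x$ of *training samples*, which are the tiles. A sample $a\in A_x$ has a cost $c(a,z)$ at each height $z$, and a *profile* $P_a(x')$ for $x'\ne x$.

A field $u:X\to Z$ *rests on* $a\in A_x$ if
$$u(x')\ge u(x)+P_a(x')\qquad\text{for all }x'\ne x. \tag{4}$$
With $\min\emptyset=+\infty$, define the residuals
$$R_x(u)=\min\{c(a,u(x)):a\in A_x,\ u\text{ rests on }a\},\qquad R(u)=\max_x R_x(u).$$

**Algorithm 1** Worst-pixel descent

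```
INPUT  Nodes X, heights Z, samples with their costs and profiles.
Set u(x) = max Z for every x.
loop
    1. Record u if R(u) is the smallest value seen so far.
    2. Find a node x with the largest residual R_x(u).
    3. If u(x) = min Z, stop. Otherwise lower u(x) to the next height.
end loop
OUTPUT The recorded field, with a best sample at each node.
```

## 5 Global Optimality for Arbitrary Images

### 5.1 Convergence

**Lemma 1** *If $u\ge u'$ everywhere and $u(x)=u'(x)$, then $R_x(u)\le R_x(u')$.*

*Proof* By Eqn. (4), $u$ rests on every sample in $A_x$ on which $u'$ rests, at the same cost. □

**Theorem 1 (The global convergence of Algorithm 1.)** *The output minimizes $R$ over all fields $X\to Z$. The algorithm takes $O(|X|\,|Z|\sum_x|A_x|)$ operations.*

*Proof* Let $u^*$ be a minimizer, and suppose every iterate has $R(u)>R(u^*)$. Initially $u\ge u^*$. Whenever $u\ge u^*$, the selected node has $R_x(u)>R_x(u^*)$, so Lemma 1 gives $u(x)>u^*(x)$. The algorithm then continues, and $u\ge u^*$ still holds after the step. So it never stops. This is impossible, since there are at most $|X||Z|$ iterations.

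For each $a\in A_x$, maintain $\min_{x'\ne x}[u(x')-P_a(x')]$. Heights only decrease, so each minimum is updated in constant time per iteration. One pass over the samples then gives all residuals. □

### 5.2 Exact registration of two images

**Theorem 2 (Exact refractive registration.)** *Let $X,Y$ be as in Section 3. For every cost table $c:X\times Y\to\mathbb R$, a refractive warp minimizing $\max_x c(x,W(x))$ can be found in $O(m^3N^3\log(2mN))$ operations. In particular, this holds for $\|I-T\circ W\|_\infty$, for any two grayscale or color images.*

*Proof* The inner products in Eqn. (2) lie in $\frac1m\mathbb Z$ and have absolute value at most $2N$. Subtracting $\min u$ and rounding down to $\frac1m\mathbb Z$ preserves Eqn. (2). So every refractive warp has a witness $u$ with values in $Z=\frac1m\mathbb Z\cap[0,2N]$.

Give node $x$ one sample for each $y\in Y$, with cost $c(x,y)$ and profile $\langle y,x'-x\rangle$. Minimizing $R$ is now exactly the stated problem. Theorem 1 solves it in $O(mN^2)$ iterations.

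The field rests on $(x,y)$ exactly when $x$ minimizes $u(\cdot)-\langle y,\cdot\rangle$. For each $y$, store this minimum and the list of minimizers. For each $x$, store the $y$ for which $x$ is a minimizer in a search tree ordered by cost. Lowering $u(x)$ requires one scan of $Y$ and creates at most $|Y|$ pairs. Each deletion is charged to the creation of its pair, and at most $N|Y|$ pairs exist initially. An iteration therefore has amortized cost $O(|Y|\log|Y|)$, where $|Y|=O(m^2N)$. □

### 5.3 General imaging models

Lemma 1 does not use Eqn. (1). Let $F(x,z,g)$ be the mismatch between observed and predicted intensities when the surface above $x$ has height $z$ and slope $g$. This form covers the exact Snell law, mirrors in a known environment, and shading with an arbitrary reflectance map. It allows any number of views, provided occlusion and interreflection are ignored.

For $K\ge1$, let $\mathcal S$ consist of the $K$-Lipschitz functions $h:[0,1]^2\to[-K,K]$ for which $h+\frac12|x|^2$ is convex. Any other negative lower bound on the curvature reduces to this one by rescaling $h$. Put
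$$J(h)=\operatorname*{ess\,sup}_x F(x,h(x),\nabla h(x)).$$

**Theorem 3 (Global optimization for general imaging models.)** *If $F$ is $K$-Lipschitz and $0<\epsilon<1$, a surface $\tilde h\in\mathcal S$ with $J(\tilde h)\le\inf_{\mathcal S}J+\epsilon$ can be computed in a number of operations polynomial in $K/\epsilon$.*

The proof is in Appendix A.

## 6 Recovering the Water Surface

A well-fitting warp need not be the true one. A general warp can slide along the level lines of $T$ without changing the image, which is the aperture problem. We now show that smooth refractive warps have no such freedom.

### 6.1 The template and the surface

The template is a grayscale picture lying on a darker floor, fully in view.

**(T)** $T\in C^3(\mathbb R^2)$ equals $-1$ outside the unit disc. The picture $U=\{T\ge0\}$ is nonempty and connected, $\nabla T\ne0$ on $\{T=0\}$, and every critical point in $U$ has an invertible Hessian.

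The last two conditions are generic. The picture may repeat exactly, as a smooth checkerboard does.

**(H)** For fixed $0<\lambda<1\le K$, the surface $h\in C^2(\mathbb R^2)$ satisfies
$$|\nabla h|\le K,\qquad \|D^2h\|\le K,\qquad \operatorname{Lip}(D^2h)\le K,\qquad \mathrm{Id}+D^2h\succeq\lambda\,\mathrm{Id}.$$

Displacements may exceed the size of the picture, and no boundary values are given. The picture appears on $\Omega=\{I_h\ge0\}$. We observe an image $I$ with $\|I-I_h\|_\infty\le\delta$, where $\delta$ is known. For pixels of pitch $1/n$ with errors at most $\sigma$, bilinear interpolation gives $\delta=\sigma+O(n^{-2})$.

### 6.2 The training samples

Put $s=\delta^2$ and $\rho=\delta^{1/3}$. We estimate $\phi$ using
$$X=\{x\in s\mathbb Z^2:I(x)\ge-2\delta\},\qquad Z=s\mathbb Z\cap[0,4K].$$
A sample is a $3\times3$ affine patch of the template. It is specified by $y\in s\mathbb Z^2$ with $|y|\le2$, and a symmetric matrix $M$ with entries in $s\mathbb Z$ and eigenvalues in $[\lambda/2,3K]$. At node $x$, its profile and cost are
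$$P(x+\zeta)=\langle y,\zeta\rangle+\max\{0,\tfrac12\langle M\zeta,\zeta\rangle-K|\zeta|^3\}-13K^2s, \tag{5}$$
$$c=\max_{\zeta\in\{-\rho,0,\rho\}^2}\Big\{|T(y+M\zeta)-I(x+\zeta)|-K^2\Gamma|\zeta|^2\big(|\nabla T(y)|+|\zeta|\big)\Big\}, \tag{6}$$
where $\Gamma=\max(1,\sup\|D^2T\|)$. The subtracted term allows for the error of an affine approximation to the warp.

Let $u$ be the output of Algorithm 1, and let $[\xi]$ be a point of $s\mathbb Z^2$ nearest to $\xi$. The estimated surface is $\hat h(\xi)=u([\xi])-\frac12|\xi|^2$. The estimated warp $\hat W(\xi)$ is the point $y$ selected at $[\xi]$.

### 6.3 The recovery theorem

Eqn. (1) does not see an additive constant in $h$. We therefore measure error by $\operatorname{osc}f=\sup f-\inf f$.

**Theorem 4 (Recovery from one grayscale image.)** *Assume (T). There are $C,\delta_0>0$, depending only on $T,\lambda,K$, such that for every $h$ satisfying (H), every $0<\delta<\delta_0$ and every $I$ with $\|I-I_h\|_\infty\le\delta$,*
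$$\operatorname{osc}_\Omega(\hat h-h)\le C\delta\log(1/\delta),\qquad \sup_\Omega|\hat W-W|\le C\sqrt{\delta\log(1/\delta)}.$$
*The computation takes $O(\delta^{-20})$ operations.*

Letting $\delta\to0$ shows that two such surfaces with the same image differ by a constant on $\Omega$. In this setting, the one-to-one property assumed in [24] is thus a consequence of the physics.

The proof is in Appendix B. Intensity controls the error in the surface slope along the field $\nabla T\circ W$. Because $DW$ is positive definite, the trajectories of this field climb to critical points of the image. Near a critical point the patch determines $\det DW$, and this lets the estimate pass between trajectories. The logarithm is the time a trajectory needs to get close to a critical point, and it cannot be removed.

**Theorem 5 (The rate is optimal for every template.)** *Assume (T). There is $\nu>0$ such that, for all small $\delta$, some $h_1$ satisfying (H) has $\{I_{h_1}\ge0\}=U$ and*
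$$\|I_{h_1}-T\|_\infty\le\delta,\qquad \operatorname{osc}_U h_1\ge\nu\delta\log(1/\delta).$$
*Hence, on input $I=T$, every estimator errs by at least $\frac\nu2\delta\log(1/\delta)$ for $h=0$ or for $h=h_1$.*

## 7 Possible Extensions to Algorithm 1

**Using features.** Theorem 2 accepts any cost table. Descriptors or learned scores can replace intensities, and pixels known to be occluded can be given zero cost.

**Certified bounds.** Start from any field $u^0$ and stop the first time that $R(u)\le\theta$. The proof of Theorem 1 shows that this iterate lies above every field $u'\le u^0$ with $R(u')\le\theta$. If the run ends first, no such field exists. Capping the height at one reference node therefore gives the exact upper envelope of all fields that fit the data.

## 8 Failure cases

Call $W$ *monotone* if $\langle W(x)-W(x'),x-x'\rangle\ge0$ for all $x,x'$. This is Eqn. (3) for cycles of length two only. It still forbids folding, but it permits rotation.

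**Theorem 6 (Rotation and least squares are hard.)** *Let integer-valued images $I$ on $X$ and $T$ on $Y$ be given explicitly, with $X,Y$ as in Section 3.*

*(a) Deciding whether some monotone $W:X\to Y$ has $T\circ W=I$ is NP-complete.*

*(b) Minimizing $\sum_x(T(W(x))-I(x))^2$ over refractive warps is NP-hard.*

The proof is in Appendix C. By (a), Theorem 2 should not be expected to extend to deformations such as those of cloth.

## 9 Future Work

The exponent 20 in Theorem 4 has not been optimized and is far from practical. The constant in our error bound can grow exponentially with the number of critical points of $T$, although the running time does not. Theorem 4 uses affine patches, and we have not proved that the single-pixel samples of Theorem 2 attain the same rate. Recovery in the presence of caustics, or with an unknown template, also remains open.

## Appendix A: Proof of Theorem 3

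Let $1/\gamma$ be a positive integer and put $s=\gamma^3$. Use nodes $[0,1]^2\cap s\mathbb Z^2$ and heights $[-K,K]\cap s\mathbb Z$. The samples at $x$ are the slopes $g\in s\mathbb Z^2$ with $|g|\le K$. Each has cost $F(x,z,g)$ and profile
$$\langle g,x'-x\rangle-\tfrac12|x'-x|^2-4s.$$

**From a surface to a field.** Fix $h\in\mathcal S$ and a node $x$. Choose interior points $x_j\to x$ at which $h$ is differentiable, the mismatch is at most $J(h)$, and $\nabla h(x_j)$ converges to some $g_*$. Passing to the limit gives $F(x,h(x),g_*)\le J(h)$ and, by convexity,
$$h(x')\ge h(x)+\langle g_*,x'-x\rangle-\tfrac12|x'-x|^2.$$
Rounding heights and slope coordinates towards zero loses at most $4s$ in this inequality and $2Ks$ in the cost. By Theorem 1, the output $u$ satisfies $R(u)\le\inf_{\mathcal S}J+2Ks$.

**From the field to a surface.** Let $g_x$ be the selected slopes, and define
$$f_x(\xi)=u(x)+\langle g_x,\xi-x\rangle-\tfrac{1+\gamma}2|\xi-x|^2,\qquad v=\max_x f_x.$$
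Then $v+\frac{1+\gamma}2|\xi|^2$ is convex. If $x'$ is a node nearest to $\xi$, then $v(\xi)\ge f_{x'}(\xi)\ge u(x')-2Ks$. On the other hand, Eqn. (4) gives
$$f_x(\xi)\le u(x')+7Ks-\tfrac\gamma2|\xi-x|^2.$$
So any $x$ attaining the maximum at $\xi$ has $|\xi-x|^2\le18K\gamma^2$. For almost every $\xi$, the triple $(\xi,v(\xi),\nabla v(\xi))$ is therefore within $\mu=30K^2\gamma$ of some $(x,u(x),g_x)$.

It follows that $\tilde h=v/(1+\mu)$ belongs to $\mathcal S$. This scaling moves the triple by at most $2K\mu$, so $J(\tilde h)\le\inf_{\mathcal S}J+O(K^4\gamma)$. Taking $\gamma$ of order $\epsilon/K^4$ proves the theorem. □

## Appendix B: Proofs of Theorems 4 and 5

Below, $C$ denotes constants depending only on $T,\lambda,K$, and $\delta$ is small in terms of the same data. Write $L=\log(1/\delta)$.

Strong convexity makes $W$ a diffeomorphism of the plane. It is $2K$-Lipschitz and its inverse is $1/\lambda$-Lipschitz. Hence $\Omega$ is compact and connected. By (T), the set $U$ contains finitely many critical points $q_1,\dots,q_k$, all interior. Condition (T) and compactness give three facts.

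- **(G1)** Every point with $I_h\ge-4\delta$ is within $C\delta$ of $\Omega$.
- **(G2)** $|\nabla T(y)|\ge C^{-1}\min_j|y-q_j|$ on $U$.
- **(G3)** There is $\nu_0>0$ such that, whenever $y\in U$ and $|\nabla T(y)|\le\nu_0$, the disc of radius $\nu_0$ about $y$ lies in $U$ and $|\det D^2T|\ge\nu_0$ on it.

Every node has $I_h(x)\ge-3\delta$, so $|W(x)|\le1$ and $|x|\le2K$. Also $[\xi]\in X$ for every $\xi\in\Omega$, since $I([\xi])\ge-\delta-Cs$.

There are $O(s^{-2})$ nodes, $O(s^{-1})$ heights and $O(s^{-5})$ samples per node. Theorem 1 gives the running time $O(s^{-10})=O(\delta^{-20})$.

### B.1 The residual of the output

At a node $x$, write $y_*=W(x)$ and $M_*=D^2\phi(x)$.

**Lemma 2** *The output satisfies $R(u)\le2\delta$.*

*Proof* Convexity and Taylor's formula give
$$\phi(x+\zeta)-\phi(x)\ge\langle y_*,\zeta\rangle+\max\{0,\tfrac12\langle M_*\zeta,\zeta\rangle-K|\zeta|^3\}.$$
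Since $|y_*|\le1$ and $X$ has diameter at most $4K$, this implies $\operatorname{osc}_X\phi\le4K$. Round $\phi-\min_X\phi$ down to $Z$, and round $y_*,M_*$ to the nearest lattice values. The inequality loses at most $s+4Ks+8K^2s\le13K^2s$. So the rounded field rests on the rounded samples.

The points $W(x+\zeta)$ and $y_*+M_*\zeta$ are at most $\frac K2|\zeta|^2$ apart, and both are within $2K|\zeta|$ of $y_*$. Hence
$$|T(y_*+M_*\zeta)-I_h(x+\zeta)|\le K^2\Gamma|\zeta|^2\big(|\nabla T(y_*)|+|\zeta|\big). \tag{7}$$
The rounded sample therefore costs at most $\delta+Cs\le2\delta$. Apply Theorem 1. □

### B.2 Local estimates

Let $(y,M)$ be the sample selected at $x$, and define
$$e=y-y_*,\qquad E=M-M_*,\qquad w=\phi-u-\min_X(\phi-u)+\delta.$$
Thus $|e|,\|E\|\le C$ and $\min_Xw=\delta$. For $\xi\in\Omega$, these quantities take their values at $[\xi]$. Also put
$$V(\xi)=\nabla T(W(\xi)),\qquad r(\xi)=|V(\xi)|.$$
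Our goal is $w\le C\delta L$ on $\Omega$.

For nodes $x,x'$, with $P$ the profile selected at $x$, Eqn. (4) says
$$w(x')\le w(x)+\phi(x')-\phi(x)-P(x'). \tag{8}$$
Use the second entry of the maximum in Eqn. (5) and expand $\phi$. Replacing points by nearest nodes costs $O(s)$. So, whenever $\xi$ and $\xi+\zeta$ lie in $\Omega$,
$$w(\xi+\zeta)\le w(\xi)-\langle e,\zeta\rangle-\tfrac12\langle E\zeta,\zeta\rangle+2K|\zeta|^3+Cs, \tag{9}$$
with $e,E$ evaluated at $\xi$.

Taking $\zeta=0$ in Eqn. (6) gives $|T(y)-I(x)|\le2\delta$. Hence $|T(y)-T(y_*)|\le3\delta$, and Taylor's formula yields
$$|\langle V,e\rangle|\le C(\delta+|e|^2). \tag{10}$$

Let $z=W^{-1}(y)$. Then $I_h(z)=T(y)\ge-4\delta$, so by (G1) some node $x'$ is within $C\delta$ of $z$. Use Eqn. (8) with the first entry of the maximum in Eqn. (5). Since $y=\nabla\phi(z)$, strong convexity gives
$$0\le w(x')\le w(x)+\phi(z)-\phi(x)-\langle y,z-x\rangle+C\delta\le w(x)-\tfrac\lambda2|z-x|^2+C\delta.$$
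As $|e|\le2K|z-x|$ and $w\ge\delta$, we obtain
$$|e|^2\le Cw. \tag{11}$$

Near critical points, where trajectories linger, we need a stronger bound.

**Lemma 3** *Let $\xi\in\Omega$ have $w(\xi)\le\delta^{1/2}$, and put $\omega=w(\xi)^{1/3}$. Then, at $\xi$,*
$$\|E\|\le C(r+\omega),\qquad |e|^2\le Cw\,(r+\omega).$$

*Proof* If $r>\nu_0$, this follows from $\|E\|\le C$ and Eqn. (11). Assume $r\le\nu_0$. By (G3), the disc of radius $\omega$ about $\xi$ lies in $\Omega$. Note that $\rho\le\omega$, and that $|e|\le C\omega$ by Eqn. (11).

*A one-sided bound on $E$.* Since $w\ge0$, Eqn. (9) gives
$$\langle e,\zeta\rangle+\tfrac12\langle E\zeta,\zeta\rangle\le Cw\qquad(|\zeta|\le\omega). \tag{12}$$
Adding the inequalities for $\pm\zeta$ with $|\zeta|=\omega$ shows that $E\preceq C'\omega\,\mathrm{Id}$ for a constant $C'$.

*The determinants nearly agree.* Let $G(\zeta)=T(y+M\zeta)-T(y_*+M_*\zeta)$. By Eqns. (6) and (7), on the nine patch points,
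$$|G|\le C\rho^2(\rho+r+|e|)\le C\rho^2(r+\omega).$$
The third derivatives of $G$ are bounded. Second differences in the directions $(1,0)$, $(0,1)$ and $(1,1)$ therefore give $\|D^2G(0)\|\le C(r+\omega)$. Put $H=D^2T(y_*)$. Since $\|D^2T(y)-H\|\le C|e|$,
$$\|MHM-M_*HM_*\|\le C(r+\omega).$$
Take determinants. We have $|\det H|\ge\nu_0$ by (G3), and $\det M,\det M_*\ge\lambda^2/4$. Thus
$$|\det M-\det M_*|\le C(r+\omega).$$

*Combining the two.* Let $D=C'\omega\,\mathrm{Id}-E\succeq0$, so that $M+D=M_*+C'\omega\,\mathrm{Id}$. Then
$$C(r+\omega)\ge\det(M+D)-\det M\ge\det M\cdot\operatorname{tr}(M^{-1}D)\ge C^{-1}\|D\|.$$
This proves the bound on $E$.

Finally, put $\ell=(w/(r+\omega))^{1/2}\le\omega$. If $e\ne0$, take $\zeta=\ell e/|e|$ in Eqn. (12). It gives $|e|\ell\le Cw+C(r+\omega)\ell^2\le Cw$, which is the bound on $e$. □

### B.3 Propagation along trajectories

Consider the flow $\dot\xi=V(\xi)$. The field $V$ is bounded and Lipschitz, and
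$$\frac{d}{dt}I_h(\xi)=\langle D^2\phi\,V,V\rangle\ge\lambda r^2. \tag{13}$$
So a forward trajectory starting in $\Omega$ stays in $\Omega$.

**Lemma 4** *Every such trajectory satisfies $\int_0^\infty r\,dt\le C$. There are constants $C_1,C_2$ such that, by time $C_1L$, it meets one of the closed discs $B_j$ of radius $C_2\rho$ about $W^{-1}(q_j)$.*

*Proof* A stationary trajectory sits at some $W^{-1}(q_j)$. On any other trajectory $r>0$, and we can use $\tau=I_h(\xi)$ as the parameter.

Let $\Delta(\tau)=\min_j|\tau-T(q_j)|$. Taylor's formula at the $q_j$ and (G2) give $r^2\ge C^{-1}\Delta(\tau)$. By Eqn. (13),
$$\int r\,dt\le C\int_0^{\max T}\frac{d\tau}{\sqrt{\Delta(\tau)}}\le C,\qquad \int_{\{r\ge\rho\}}dt\le C\int_0^{\max T}\frac{d\tau}{\rho^2+\Delta(\tau)}<C_1L.$$
So $r<\rho$ at some time before $C_1L$. By (G2), that point lies in some $B_j$. □

**Lemma 5** *Let $\xi,\xi'\in\Omega$ with $w(\xi)\le\delta^{3/4}$. Suppose that they lie in the same disc $B_j$, or are joined, in either direction, by a trajectory segment in $\Omega$ of duration at most $C_1L$. Then*
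$$w(\xi')\le C\big(w(\xi)+\delta L\big).$$

*Proof* In the first case, both $r(\xi)$ and $|\xi'-\xi|$ are at most $C\rho\le C\omega$. Lemma 3 gives $\|E\|\le C\omega$ and $|e|\le C\omega^2$. Then Eqn. (9) gives $w(\xi')\le C\omega^3=Cw(\xi)$.

In the second case, divide the segment into at most $C_1L/\delta+1$ steps of equal duration $t\le\delta$. Let $\xi_0=\xi,\xi_1,\dots$ be the division points, and write $w_i=w(\xi_i)$ and $r_i=r(\xi_i)$. We have $\xi_{i+1}-\xi_i=\pm tV(\xi_i)+O(t^2)$. As long as $w_i\le\delta^{1/2}$, Eqns. (9) and (10) and Lemma 3 give
$$w_{i+1}\le\big(1+Ct(r_i+\delta^{1/6})\big)w_i+C\delta^2.$$
By Lemma 4 and the Lipschitz continuity of $r$,
$$\sum_i t(r_i+\delta^{1/6})\le C+C\delta L+C\delta^{1/6}L\le C.$$
Iterating the recursion gives $w_{i+1}\le C(w_0+\delta L)$. For small $\delta$ this is below $\delta^{1/2}$, so the induction continues to the end of the segment. □

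### B.4 Proof of Theorem 4

Let $\Omega_j$ be the set of points of $\Omega$ whose forward trajectory meets $B_j$ during $[0,C_1L]$. These $k$ sets are closed, and they cover $\Omega$ by Lemma 4.

Two points $\xi,\xi'\in\Omega_j$ are linked by a forward segment, a move inside $B_j$, and a backward segment. Three applications of Lemma 5 give a constant $C_3$ such that
$$w(\xi)\le\delta^{4/5}\quad\Longrightarrow\quad w(\xi')\le C_3\big(w(\xi)+\delta L\big). \tag{14}$$

Some node has $w=\delta$. By (G1), it is within $C\delta$ of a point $\xi_0\in\Omega$. Eqn. (8) then gives $w(\xi_0)\le C\delta$.

Since $\Omega$ is connected, the intersection graph of the nonempty closed sets $\Omega_j$ is connected. Every point of $\Omega$ is therefore reached from $\xi_0$ by at most $k$ applications of Eqn. (14). All intermediate bounds have the form $C\delta L$, so its hypothesis holds for small $\delta$. Thus $w\le C\delta L$ on $\Omega$.

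Finally, $h-\hat h$ equals $w$ up to an additive constant and an error $O(s)$. This gives the bound on the surface. The bound on the warp follows from Eqn. (11). □

### B.5 Proof of Theorem 5

Let $q$ be a maximum point of $T$. Fix a smooth function $\beta$ that equals 1 near $q$ and is supported in a closed disc in the interior of $U$. For a small constant $\eta>0$, put
$$h_1(x)=\eta\,\delta\,\beta(x)\log\frac1{\rho^2+|x-q|^2}.$$
Then $\|D^jh_1(x)\|\le C\eta\delta(\rho+|x-q|)^{-j}$ for $j=1,2,3$. Since $\rho^3=\delta$, condition (H) holds when $\eta$ is small. The warp is a diffeomorphism equal to the identity outside the disc, so $\{I_{h_1}\ge0\}=U$.

Using $|\nabla T(x)|\le\Gamma|x-q|$, we get
$$|I_{h_1}(x)-T(x)|\le\Gamma|x-q|\,|\nabla h_1|+\Gamma|\nabla h_1|^2\le C\eta\delta\le\delta.$$
But $h_1(q)=\frac23\eta\delta L$, while $h_1=0$ near $\partial U$. The statement about estimators follows from the triangle inequality for $\operatorname{osc}$. □

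## Appendix C: Proof of Theorem 6

### C.1 Encoding a graph in two images

Consider a planar graph of maximum degree three in which every vertex has a menu of *claims*. A claim is a set of at most two incident edges, and each menu contains at most one claim of size two. Every vertex selects one claim. A claimed edge is directed away from the vertex claiming it, so an edge claimed from both ends forms a directed 2-cycle.

We may subdivide edges, letting each new vertex claim either one of its two edges. If both ends claim into a subdivided edge, its $j$ new vertices have only $j-1$ free edges, and some edge is claimed twice. Otherwise, all new vertices can point towards an end that makes no claim on that edge.

A planar graph of maximum degree four has an orthogonal grid drawing of polynomial size, computable in polynomial time [22]. Enlarge such a drawing by a factor of ten. If the two edges of a claim leave their vertex in opposite directions, reroute one through the unused fourth direction.

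This realizes a subdivision of our graph as an induced subgraph of a pixel grid $X=\{1,\dots,n\}^2$. It has no 4-cycles, and the edges of every two-edge claim are perpendicular. All remaining pixels are *background* and have only the empty claim.

Put $m=10n^2$ and $\alpha=\frac12+\frac1m$. Given a selection, let $b(x)$ be $\alpha$ times the sum of the unit vectors along the edges claimed by $x$. Set $W(x)=x+b(x)\in Y$.

**Lemma 6** *$W$ is monotone if and only if no edge is claimed twice. It is refractive if and only if the claimed edges contain no directed cycle.*

*Proof* Around a cycle, the sum in Eqn. (3) equals the sum of the arc weights
$$\langle b(x),x'-x\rangle-\tfrac12|x'-x|^2.$$
This weight is a sum over the two coordinates. A coordinate contributes $0$ if it is unchanged, $1/m$ if it moves one step in a claimed direction, and at most $-1/2$ otherwise. So an arc between distinct pixels has weight $1/m$, $2/m$, or at most $-1/4$.

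A simple cycle containing a negative arc has weight at most $2n^2/m-1/4<0$. The positive arcs are the claimed edges and the diagonals of selected two-edge claims. Such a diagonal ends at a background pixel, because the graph is induced and has no 4-cycles. No positive arc leaves a background pixel.

Hence the positive simple cycles are exactly the directed cycles of claimed edges. Every cycle decomposes into simple ones, so both statements follow. □

The numbers $0,\alpha,-\alpha$ are distinct modulo 1. Therefore the position $x+b(x)$ determines both the pixel and its claim. Give the pixels distinct positive multiples of $n+2$ as intensities $I(x)$. Set $T=I(x)$ at the position of every claim on the menu of $x$, and $T=0$ elsewhere. The maps with $T\circ W=I$ are then exactly the selections.

### C.2 Proof of (a)

Membership in NP is immediate. Satisfiability is NP-complete for formulas with a planar incidence graph, clauses of two or three literals, and each variable occurring once with one sign and twice with the other [5].

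Take the incidence graph of such a formula. A clause claims any one of its edges. A variable chooses a truth value and claims the edges of the occurrences that this value makes false. A selection with no edge claimed twice exists exactly when the formula is satisfiable, and subdivision preserves this. Lemma 6 completes the reduction.

### C.3 Proof of (b)

Vertex cover is NP-complete on planar graphs of maximum degree three [6]. Delete isolated vertices. Replace each vertex $v$ by a *terminal* of degree one, joined to the edges of $v$ through a binary tree of degree-three *splitters*.

A splitter claims either its edge towards the terminal or its other two edges. A terminal claims its edge, or *pays* and claims nothing. At the position of a terminal's empty claim, change the template value to $I(x)+1$. Paying then costs 1, and any position off the menu costs at least $(n+1)^2$.

In a refractive selection, a terminal that does not pay forces outward claims through its whole tree. Two adjacent vertices cannot both do this. So the paying terminals form a vertex cover.

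Conversely, take a vertex cover and let its terminals pay. Direct their trees inwards and all other trees outwards. Direct the new vertices on each original edge towards an endpoint in the cover. Every maximal directed walk ends at a paying terminal, so the warp is refractive by Lemma 6.

Its cost is the size of the cover, which is at most $n^2$. An optimal warp therefore never leaves the menus, and the minimum sum of squares equals the minimum size of a vertex cover. □
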